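\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A}
\newtheorem{assumptionC}{C}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ts}{\bar\theta_\star}
\newcommand{\tl}{\bar\theta_\lambda}

\title{A Short Proof of the Error Bounds for\\
Proximal Interacting Particle Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cordero Encinar, Crucinio and Akyildiz gave nonasymptotic error bounds for two
algorithms, MYIPLA and PIPGLA, which estimate the parameters of a
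non-differentiable latent variable model. We derive both bounds from a single
one-step inequality. The key observation is that MYIPLA tracks a splitting
scheme pathwise, up to an error of the order of the step size, however small
the smoothing parameter $\lambda$ is. This gives an explicit discretisation
constant that does not depend on $\lambda$. The PIPGLA bound is obtained exactly
as published. In the MYIPLA bound, an explicit remainder replaces an
unquantified $\mathcal O(\lambda^2)$ term. We show by example that this term is
incorrect in general if it is read as uniform in the step size, and that our
theorem yields the published inequality for every model in which it is true.
\end{abstract}

\section{Introduction}

A latent variable model explains observed data $y$ through an unobserved vector
$x\in\R^{d_x}$ and a parameter $\theta\in\R^{d_\theta}$. With $y$ held fixed,
write its joint density as $p_\theta(x,y)\propto e^{-U(\theta,x)}$. Maximum
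marginal likelihood estimation (MMLE) asks for
\[
 \ts\in\argmax_{\theta}\int e^{-U(\theta,x)}\,\md x .
\]
The classical tool is the EM algorithm \citep{dlr}, whose steps can seldom be
carried out exactly. \citet{klj} replaced them by the joint evolution of
$\theta$ and $N$ particles. \citet{ipla} added noise to $\theta$, which turns
the particle system into a Langevin algorithm at inverse temperature $N$.

\citet{cca} extended this approach to potentials $U=g_1+g_2$ with a non-smooth
part $g_2$. Their main results bound the error of the Moreau--Yosida interacting
particle Langevin algorithm (MYIPLA, their Theorem~4.1) and of the proximal
interacting particle gradient Langevin algorithm (PIPGLA, their Theorem~4.2).
The two proofs follow different routes. The first imports the ergodicity and
uniform-in-time discretisation estimates of \citet{ipla}. The second rests on an
entropy inequality from the theory of Wasserstein gradient flows \citep{dmm}.

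The delicate point of the MYIPLA theorem is that its discretisation constant is
independent of the smoothing parameter $\lambda$, although the curvature of the
smoothed potential can be of order $1/\lambda$. Quoting a theorem for smooth
potentials does not give this. That applies to the estimate of \citet{ipla}, and
also to the recent short analyses of \citet{dk} and \citet{pw}, whose constants
depend on the curvature.

\paragraph{Contribution.}
\begin{itemize}
\item We give one short argument for both theorems. It uses basic convex
analysis, Pr\'ekopa's theorem, and the invariance of the Gibbs measure under the
Langevin diffusion. No result of \citet{cca} or \citet{ipla} is assumed.
\item We obtain independence of $\lambda$ from a pathwise comparison of two
discrete chains. The resulting constant is explicit, does not involve the
initial condition, and is valid for a larger range of step sizes.
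\item We determine what can be proved about the $\mathcal O(\lambda^2)$ term in
the MYIPLA theorem. With an implied constant independent of the algorithm's
parameters, the published statement is false, and we prove it with an explicit
remainder instead. All its other terms are kept as published.
\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:algorithms} recall the tools and the
algorithms. Section~\ref{sec:analysis} states the results and
Section~\ref{sec:examples} gives the counterexamples. The complete proof of both
theorems is Appendix~\ref{app:proofs}.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $\|V\|_{L^2}=\E[\|V\|^2]^{1/2}$, and
$\pi(\phi)=\int\phi\,\md\pi$. We write $W_2(V,\pi)$ for the $2$-Wasserstein
distance between the law of $V$ and $\pi$. A function is $\beta$-smooth if its
gradient is $\beta$-Lipschitz. Subscripts $\theta$ and $x$ select blocks of a
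vector.

\section{Background}\label{sec:background}

This section lists the standard facts used in the proof.

\subsection{Langevin Dynamics}

Let $F$ be strongly convex with Lipschitz gradient, and let $\mathbf B$ be a
Brownian motion. The equation
\begin{equation}\label{eq:sde}
 \md\mathbf Y_t=-\nabla F(\mathbf Y_t)\,\md t+\sqrt{2/N}\,\md\mathbf B_t
\end{equation}
has a unique strong solution, and the probability measure proportional to
$e^{-NF}$ is invariant \citep[see, e.g.,][Section~2]{dmm}.

\subsection{Convexity}

Let $\phi$ be $\alpha$-strongly convex ($\alpha\ge0$) and $\beta$-smooth, and
let $0<\gamma\le1/\beta$. Then $I-\gamma\nabla\phi$ is
$(1-\gamma\alpha)$-Lipschitz and
\begin{equation}\label{eq:descent}
 \phi\big(z-\gamma\nabla\phi(z)\big)\le\phi(z)-\tfrac\gamma2\|\nabla\phi(z)\|^2
\end{equation}
\citep[Section~2.1]{nesterov}. The theorem of \citet{prekopa} states that
$\theta\mapsto-\log\int e^{-\Psi(\theta,x)}\md x$ is convex whenever $\Psi$ is
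jointly convex.

\subsection{Proximal Methods}

Let $g$ be convex and $G$-Lipschitz. Its Moreau--Yosida envelope is
\[
 g^\lambda(v)=\min_u\big\{g(u)+\|u-v\|^2/(2\lambda)\big\},\qquad\lambda>0,
\]
and the minimiser is denoted by $\prox_g^\lambda(v)$. We set $g^0=g$. The map
$\prox^\lambda_g$ is $1$-Lipschitz, the envelope is convex and
$\lambda^{-1}$-smooth, and
\begin{equation}\label{eq:moreau}
 \nabla g^\lambda(v)=\frac{v-\prox_g^\lambda(v)}{\lambda}
 \in\partial g\big(\prox_g^\lambda(v)\big),\qquad
 \|\nabla g^\lambda\|\le G,\qquad
 0\le g-g^\lambda\le\frac{\lambda G^2}{2}
\end{equation}
\citep{bc,dmp}.

\section{Proximal Interacting Particle Methods for MMLE}\label{sec:algorithms}

For $s\ge0$ put $U^s=g_1+g_2^s$. Let $\gamma>0$ be the step size, and let the
$\xi_n^i$ be independent standard Gaussian vectors, independent of the initial
condition.

\subsection{MYIPLA and PIPGLA}

MYIPLA is the recursion
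\begin{align*}
 \theta_{n+1}&=\theta_n-\frac\gamma N\sum_{i=1}^N
   \nabla_\theta U^\lambda(\theta_n,X_n^i)+\sqrt{2\gamma/N}\,\xi^0_{n+1},\\
 X^i_{n+1}&=X_n^i-\gamma\nabla_xU^\lambda(\theta_n,X_n^i)
   +\sqrt{2\gamma}\,\xi^i_{n+1},\qquad i=1,\dots,N.
\end{align*}
PIPGLA makes the same update with $g_1$ in place of $U^\lambda$, calls the
result $(\theta_{n+1/2},X^i_{n+1/2})$, and then sets
\[
 \theta_{n+1}=\frac1N\sum_{i=1}^N
   \prox^\lambda_{g_2}(\theta_{n+1/2},X^i_{n+1/2})_\theta,\qquad
 X^i_{n+1}=\prox^\lambda_{g_2}(\theta_{n+1/2},X^i_{n+1/2})_x .
\]

\subsection{Rescaled Form}

We use the rescaling of \citet{ipla}. Let
\[
 Z_n=(\theta_n,N^{-1/2}X_n^1,\dots,N^{-1/2}X_n^N)\in\R^{Nm},\qquad
 m=d_x+d_\theta/N .
\]
For $z=(z_\theta,z_1,\dots,z_N)$ write $z^{[i]}=(z_\theta,\sqrt N z_i)$, so that
\begin{equation}\label{eq:isometry}
 \|z\|^2=\frac1N\sum_{i=1}^N\|z^{[i]}\|^2 .
\end{equation}
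Define
\[
 f(z)=\frac1N\sum_{i=1}^Ng_1(z^{[i]}),\quad
 h_s(z)=\frac1N\sum_{i=1}^Ng_2^s(z^{[i]}),\quad
 T=I-\gamma\nabla f,\quad P_\tau=I-\tau\nabla h_\lambda .
\]
By the chain rule and \eqref{eq:moreau}, the algorithms read
\begin{align}
 Z_{n+1}&=P_\gamma(Z_n)-\gamma\nabla f(Z_n)+\zeta_{n+1}
   &&\text{(MYIPLA)},\label{eq:myipla}\\
 Z_{n+1}&=P_\lambda\big(T(Z_n)+\zeta_{n+1}\big)
   &&\text{(PIPGLA)},\label{eq:pipgla}
\end{align}
where the $\zeta_n$ are i.i.d.\ $\mathcal N(0,\frac{2\gamma}NI)$. In particular
$\E\|\zeta_n\|^2=2\gamma m$.

\section{Nonasymptotic analysis}\label{sec:analysis}

\subsection{Assumptions}

The assumptions on $g_1,g_2:\R^{d_\theta}\times\R^{d_x}\to\R$, and their
numbering, are those of \citet{cca}.

\begin{assumption}
Both $g_1$ and $g_2$ are convex and bounded below, and $g_1$ is $L$-smooth.
\end{assumption}
\begin{assumption}
$\E\|Z_0\|^2<\infty$.
\end{assumption}
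\begin{assumption}
The function $g_2$ is $G$-Lipschitz.
\end{assumption}
\begin{assumption}
The function $g_1$ is strongly convex with constant $\mu>0$.
\end{assumption}
\begin{assumption}
For almost every $x$, the function $g_2$ is twice differentiable at $(\ts,x)$.
If $X$ has density $\rho_\lambda\propto e^{-U^\lambda(\ts,\cdot)}$, then
\[
 \E\|\nabla_\theta U(\ts,X)\|\le A,\qquad
 \E\|\nabla^2g_2(\ts,X)\nabla g_2(\ts,X)\|\le B .
\]
\end{assumption}

Under A1, A3 and A4, identity \eqref{eq:isometry} transfers the constants to the
rescaled functions. Thus $f$ is $\mu$-strongly convex and $L$-smooth, while
$h_s$ is convex, $G$-Lipschitz and, for $s>0$, $s^{-1}$-smooth. For $s\ge0$ put
\[
 F_s=f+h_s,\qquad \pi_s\propto e^{-NF_s},\qquad
 K_s(\theta)=-\log\int e^{-U^s(\theta,x)}\,\md x .
\]
The $\theta$-marginal of $\pi_s$ is proportional to $e^{-NK_s}$. Pr\'ekopa's
theorem, applied to $U^s-\mu\|\theta\|^2/2$, shows that $K_s$ is $\mu$-strongly
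convex. We denote its minimiser by $\bar\theta_s$, so that $\bar\theta_0=\ts$,
and we call $b_\lambda=\|\tl-\ts\|$ the smoothing bias.

\subsection{The proof strategy}

Consider a splitting step $S\mapsto P_\tau(T(S)+\zeta)$. Its three stages are a
gradient step for $f$, the addition of noise, and a step for $h_s$. By
convexity, the change in $W_2^2(\cdot,\pi_s)$ at each stage is bounded by a
difference of potential values. These differences cancel up to second-order
terms, and what remains is
\begin{equation}\label{eq:onestep}
 W_2^2\big(P_\tau(T(S)+\zeta),\pi_s\big)\le
 \frac\tau\gamma(1-\mu\gamma)\,W_2^2(S,\pi_s)+\tau(2\gamma Lm+\tau G^2)
\end{equation}
for $(s,\tau)=(0,\lambda)$ and for $(s,\tau)=(\lambda,\gamma)$
(Proposition~\ref{prop:onestep}). The curvature of $h_\lambda$ is absent because
the second and third stages evaluate $h_s$ at the same point.

The first choice of $(s,\tau)$ is PIPGLA. The second is, up to a cyclic
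reordering of the stages, MYIPLA with $\nabla f$ evaluated at $P_\gamma(Z_n)$
rather than at $Z_n$. These two points are within $\gamma G$ of each other.
Each step therefore costs at most $\gamma^2LG$, and contraction keeps the
accumulated cost below $\gamma LG/\mu$.

\subsection{Nonasymptotic analysis of MYIPLA}

Let $(\theta_\star,x_\star)$ minimise $U^\lambda$, and put
$z_\star=(\theta_\star,N^{-1/2}x_\star,\dots,N^{-1/2}x_\star)$. Define
\[
 \mathcal E_n=\sqrt{\frac{d_\theta}{N\mu}}
 +e^{-\mu n\gamma}\Big(\|Z_0-z_\star\|_{L^2}+\sqrt{\frac m\mu}\Big)
 +C_1(1+\sqrt m)\sqrt\gamma,\qquad
 C_1=\max\Big\{\sqrt{\frac{2L}\mu},\frac{4G\sqrt L}\mu\Big\}.
\]

\begin{theorem}[MYIPLA]\label{th:myipla}
Assume A1--A4, and let $0<\gamma\le\min\{1/L,\lambda\}$. For every $n\ge0$, the
MYIPLA iterates satisfy $\|\theta_n-\tl\|_{L^2}\le\mathcal E_n$ and
\begin{equation}\label{eq:general}
 \|\theta_n-\ts\|_{L^2}\le b_\lambda+\mathcal E_n
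 \le G\sqrt{\frac{\lambda}{2\mu}}+\mathcal E_n .
\end{equation}
If A5 also holds, then
\begin{equation}\label{eq:main}
 \|\theta_n-\ts\|_{L^2}\le
 \frac\lambda\mu\Big(\frac{G^2}2A+B\Big)+\mathcal E_n+r_\lambda,
\end{equation}
where, with $X\sim\rho_\lambda$,
\[
 r_\lambda=\frac1\mu\Big\|\E\big[
 (\nabla g_2^\lambda-\nabla g_2+\lambda\nabla^2g_2\nabla g_2)(\ts,X)
 \big]_\theta\Big\| .
\]
\end{theorem}

The proof is in Appendix~\ref{app:myipla}. Theorem~4.1 of \citet{cca} is
\eqref{eq:main} with an unspecified $C_1$ and with $\mathcal O(\lambda^2)$ in
place of $r_\lambda$. It is stated for
$\gamma\le\gamma_0<\min\{(L+\lambda^{-1})^{-1},2/\mu\}$, a range contained in
ours. The $\mathcal O(\lambda^2)$ term can be read in two ways.

If its implied constant may depend on $\gamma_0$, then the published inequality
follows in full from \eqref{eq:general}, since
$\sqrt\lambda\le\gamma_0^{-3/2}\lambda^2$. This reading carries no information
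as $\lambda\to0$ and is presumably not the intended one.

If the constant depends only on the model, then the published inequality holds
for a given model if and only if
\begin{equation}\label{eq:claimed}
 b_\lambda\le\frac\lambda\mu\Big(\frac{G^2}2A+B\Big)+\mathcal O(\lambda^2).
\end{equation}
Sufficiency is \eqref{eq:general}. For necessity, take $Z_0=0$ in
$b_\lambda\le\|\theta_n-\ts\|_{L^2}+\mathcal E_n$, and let $n\to\infty$, then
$\gamma\to0$ and $N\to\infty$. Thus Theorem~\ref{th:myipla} gives the published
inequality whenever the latter is true.

Section~\ref{sec:examples} shows that A1--A5 do not imply \eqref{eq:claimed}.
The original argument integrates a pointwise Taylor expansion of the proximal
map, and these assumptions do not control its remainder. The next result, proved
in Appendix~\ref{app:remainder}, estimates $r_\lambda$ in three common
situations.

\begin{proposition}[Size of the remainder]\label{prop:remainder}
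Assume A1 and A3--A5.
\begin{enumerate}
\item[(a)] If $g_2$ does not depend on $\theta$, then $r_\lambda=0$.
\item[(b)] If $g_2$ has a bounded Lipschitz Hessian, then
$r_\lambda=\mathcal O(\lambda^2)$.
\item[(c)] If $g_2$ is a maximum of finitely many affine functions, then
$r_\lambda=\mathcal O(\lambda)$.
\end{enumerate}
\end{proposition}

In cases (a) and (b) the published inequality holds as it stands. Case (c)
includes the Laplace prior $g_2=\sum_i|x_i-\theta|$, and there it holds after
enlarging $B$.

\subsection{Nonasymptotic analysis of PIPGLA}

\begin{assumptionC}
At every point, the subgradient of $g_2$ of least norm has squared norm at most
$C$.
\end{assumptionC}

\begin{theorem}[PIPGLA]\label{th:pipgla}
Assume A1, A2, A4 and C1. Let $0<\gamma\le\min\{1/L,\lambda\}$, and suppose that
$\kappa:=\lambda(1-\mu\gamma)/\gamma\le1$. For every $n\ge0$, the PIPGLA
iterates satisfy
\[
 \|\theta_n-\ts\|_{L^2}\le\kappa^{n/2}W_2(Z_0,\pi_0)
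 +\sqrt{\frac{d_\theta}{N\mu}}
 +\sqrt{\frac{\lambda\big(2\gamma L(d_\theta+Nd_x)+\lambda NC\big)}
 {N(1-\kappa)}},
\]
where the last term is infinite if $\kappa=1$.
\end{theorem}

This is Theorem~4.2 of \citet{cca}, with the same hypotheses and constants. It
follows by iterating \eqref{eq:onestep}; see Appendix~\ref{app:pipgla}.

\subsection{Comparison with earlier proofs}

The cancellation behind \eqref{eq:onestep} is due to \citet{dmm} and
\citet{skr}, and \citet{cca} extended it to $\lambda\ne\gamma$. These works
handle the noise stage through entropy. We use the coupling inequality of
\citet[Lemma~1]{dk} instead, which we reprove and pass to the non-smooth limit.
Synchronous coupling for non-smooth convex potentials appears earlier in
\citet{lehec}. Our bias identity \eqref{eq:identity} is the calculation in
Proposition~A.1 of \citet{cca}, without its Taylor expansion.

The step added here is the pathwise reduction of MYIPLA to \eqref{eq:onestep}.
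It removes the need for ergodicity of the diffusion, moment bounds on the
iterates, and a strong error analysis of the Euler scheme. A related idea is
used in the opposite direction by \citet{renaud}, who study a proximal gradient
sampler as an inexact unadjusted Langevin algorithm.

\citet{xz1,xz2,xz3} study how the error of Moreau--Yosida Langevin sampling
depends on $\lambda$, using weak Hessians and, in the later papers, Poisson
equations. Their estimates are finer and reach a higher order in $\gamma$. They
need considerably longer arguments, and their general bounds retain some
dependence on $\lambda$.

Finally, the failure of \eqref{eq:claimed} does not harm the complexity of
MYIPLA. Since $C_1$ is free of $\lambda$, we may take $\lambda=\gamma$ in
\eqref{eq:general}. For fixed $L,\mu,G$ and bounded $\|Z_0-z_\star\|_{L^2}$, the
error is $\mathcal O(\varepsilon)$ with
\[
 N\asymp d_\theta\varepsilon^{-2},\qquad
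 \gamma\asymp\varepsilon^2/d_x,\qquad
 n=\mathcal O\big(d_x\varepsilon^{-2}\log(d_x/\varepsilon)\big).
\]
This recovers the orders for $N$, $\gamma$ and $n$ in Table~1 of \citet{cca},
with a logarithm in place of their factor $\varepsilon^{-\delta}$, and it does
not use A5.

\section{Counterexamples}\label{sec:examples}

Both examples have $d_\theta=d_x=1$ and $L=\mu=1$. They satisfy A1 and A3--A5,
with $A$ and $B$ independent of $\lambda$, and they violate \eqref{eq:claimed}.

\subsection{A Kink Changes the First-Order Term}

Let $c=1/10$, let $\rho_0\propto e^{-x^2/2-cx_+}$, and put
$a=c\int_0^\infty\rho_0\in(0,c)$. Take
\[
 g_1(\theta,x)=\tfrac12(\theta-a)^2+\tfrac12x^2,\qquad
 g_2(\theta,x)=c\,(\theta+x)_+ .
\]
The function $\partial_\theta U(0,x)=c\mathbf 1_{x>0}-a$ has mean zero under
$\rho_0$, so $\ts=0$. We may take $G^2=2c^2$, $A=c$ and $B=0$. Then
\eqref{eq:claimed} asserts that $b_\lambda\le\lambda c^3+\mathcal O(\lambda^2)$.

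Here $\partial_\theta g_2^\lambda(0,x)=\min\{c,x_+/(2\lambda)\}$, and
$\rho_\lambda\to\rho_0$ uniformly by \eqref{eq:moreau}. Hence
\[
 \E\big[\partial_\theta(g_2-g_2^\lambda)(0,X)\big]
 =\int_0^{2\lambda c}\Big(c-\frac x{2\lambda}\Big)\rho_\lambda(x)\,\md x
 =\lambda c^2\big(\rho_0(0)+o(1)\big).
\]
We have $\rho_0(0)\ge(2\pi)^{-1/2}>3.9c$, and the first term in
\eqref{eq:identity} is at most $\lambda c^3$ in absolute value. So
$|K_\lambda'(0)|\ge2.9\lambda c^3$ for small $\lambda$. Substituting
$u=\theta+x$ gives
\[
 K_\lambda(\theta)=\tfrac12(\theta-a)^2+\tfrac12\theta^2
 -\log\int e^{\theta u-u^2/2-g_2^\lambda(0,u)}\,\md u .
\]
The logarithm of the integral is convex in $\theta$, so $1\le K_\lambda''\le2$.
It follows that $b_\lambda\ge1.45\lambda c^3$ for small $\lambda$, which
contradicts \eqref{eq:claimed}.

\subsection{A Twice Continuously Differentiable Example}

Reading the Hessian in A5 as a distribution does not restore
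\eqref{eq:claimed}. Take
\[
 g_1(\theta,x)=\tfrac12(\theta-1)^2+\tfrac12x^2,\qquad
 g_2(\theta,x)=\varphi(\theta),\qquad
 \varphi'(t)=1+2\tanh\big(t\sqrt{|t|}\big).
\]
The function $\varphi$ is convex, $3$-Lipschitz and bounded below. Its second
derivative is continuous and bounded, and vanishes at $0$. Thus $\ts=0$ and we
may take $A=B=0$, so \eqref{eq:claimed} asserts that
$b_\lambda=\mathcal O(\lambda^2)$.

However, $K_\lambda'(\theta)=\theta-1+\varphi'(\prox_\varphi^\lambda(\theta))$
is Lipschitz uniformly in $\lambda$. The point $p=\prox_\varphi^\lambda(0)$
satisfies $p=-\lambda\varphi'(p)\sim-\lambda$, so
$K_\lambda'(0)\sim-2\lambda^{3/2}$. Hence $b_\lambda$ is at least a positive
multiple of $\lambda^{3/2}$ for small $\lambda$.

\section{Conclusion}

One inequality for a splitting step controls both algorithms: PIPGLA iterates
such a step, and MYIPLA stays close to a chain that does. The only part of the
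published MYIPLA bound that needs amending is the smoothing bias, which is a
property of the model and not of the algorithm. We have not treated the variant
without noise in $\theta$ from the appendix of \citet{cca}, whose dynamics are
not of the form \eqref{eq:sde}.

\appendix

\section{Theoretical Analysis}\label{app:proofs}

Throughout this appendix, A1--A4 hold and $0<\gamma\le\min\{1/L,\lambda\}$. We
write $q=1-\mu\gamma\in[0,1)$.

\subsection{Approximation of minimisers}

\begin{proposition}[Smoothing bias]\label{prop:bias}
We have $b_\lambda\le G\sqrt{\lambda/(2\mu)}$. Under A5, we also have
$b_\lambda\le\frac\lambda\mu\big(\frac{G^2}2A+B\big)+r_\lambda$.
\end{proposition}

\begin{proof}
By \eqref{eq:moreau}, $0\le K_0-K_\lambda\le\lambda G^2/2$. Strong convexity
then gives the first claim:
\[
 \mu b_\lambda^2\le\big[K_0(\tl)-K_0(\ts)\big]
 +\big[K_\lambda(\ts)-K_\lambda(\tl)\big]\le\lambda G^2/2 .
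\]
Now assume A5. Near $\ts$, the map $\theta\mapsto e^{-U^s(\theta,x)}$ has
Lipschitz constant $\mathcal O((1+\|x\|)e^{-\mu\|x\|^2/4})$, so we may
differentiate under the integral at $\ts$. Evaluate all functions at $(\ts,X)$
with $X\sim\rho_\lambda$. Then
$\nabla K_\lambda(\ts)=\E[\nabla_\theta U^\lambda]$, while $\nabla K_0(\ts)=0$
reads $\E[e^{U^\lambda-U}\nabla_\theta U]=0$. Subtracting,
\begin{equation}\label{eq:identity}
 \nabla K_\lambda(\ts)=\E\big[(1-e^{U^\lambda-U})\nabla_\theta U\big]
 +\E\big[\nabla_\theta g_2^\lambda-\nabla_\theta g_2\big].
\end{equation}
The first term has norm at most $\lambda G^2A/2$, by \eqref{eq:moreau}. The
second has norm at most $\lambda B+\mu r_\lambda$. Finally,
$\mu b_\lambda\le\|\nabla K_\lambda(\ts)\|$ by strong convexity.
\end{proof}

\subsection{Concentration}

The next bound is standard \citep[cf.][Proposition~1]{dm}.

\begin{lemma}\label{lem:moment}
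Let $\Phi:\R^d\to\R$ be $\alpha$-strongly convex, $\alpha>0$, with minimiser
$u_\star$. If $Y$ has density proportional to $e^{-\Phi}$, then
$\E\|Y-u_\star\|^2\le d/\alpha$.
\end{lemma}

\begin{proof}
For a unit vector $\omega$, the function $\phi(r)=\Phi(u_\star+r\omega)$ is
locally Lipschitz, with $\phi'(r)\ge\alpha r$ for almost every $r>0$. Hence
\[
 \alpha\int_0^\infty r^{d+1}e^{-\phi}\,\md r
 \le\int_0^\infty r^d\phi'e^{-\phi}\,\md r
 =d\int_0^\infty r^{d-1}e^{-\phi}\,\md r .
\]
Integrate over $\omega$.
\end{proof}

Apply the lemma to $\Phi=NK_s$ and use the triangle inequality. For any
square-integrable random vector $S$ in $\R^{Nm}$, this gives
\begin{equation}\label{eq:conc}
 \|S_\theta-\bar\theta_s\|_{L^2}\le W_2(S,\pi_s)+\sqrt{d_\theta/(N\mu)} .
\end{equation}

\subsection{One splitting step}

Let $\zeta\sim\mathcal N(0,\frac{2\gamma}NI)$. The following lemma is a version
of \citet[Lemma~1]{dk}.

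\begin{lemma}[Noise stage]\label{lem:noise}
Let $s\ge0$, and let $V$ be square-integrable and independent of $\zeta$. Then
\[
 W_2^2(V+\zeta,\pi_s)\le W_2^2(V,\pi_s)
 +2\gamma\big(\E F_s(V+\zeta)-\pi_s(F_s)\big).
\]
\end{lemma}

\begin{proof}
Let $s>0$. Couple $\mathbf Y_0\sim\pi_s$ optimally with $V$, and take a Brownian
motion $\mathbf B$ independent of the pair. Let $\mathbf Y$ solve \eqref{eq:sde}
with $F=F_s$, and put $\mathbf V_t=V+\sqrt{2/N}\,\mathbf B_t$. The noise cancels
in $\mathbf V_t-\mathbf Y_t$, so convexity gives
\[
 \frac{\md}{\md t}\|\mathbf V_t-\mathbf Y_t\|^2
 =2\langle\nabla F_s(\mathbf Y_t),\mathbf V_t-\mathbf Y_t\rangle
 \le2\big(F_s(\mathbf V_t)-F_s(\mathbf Y_t)\big).
\]
Integrate over $[0,\gamma]$ and take expectations, which are finite because
$F_s$ grows quadratically. The claim follows, since $\mathbf Y_t\sim\pi_s$ and
$\E F_s(\mathbf V_t)\le\E F_s(\mathbf V_\gamma)$ by Jensen's inequality.

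As $s\downarrow0$, \eqref{eq:moreau} shows that $F_s\to F_0$ and
$\md\pi_s/\md\pi_0\to1$ uniformly. Thus $\pi_s\to\pi_0$ in $W_2$ and every term
converges, which gives the case $s=0$.
\end{proof}

\begin{proposition}[One-step inequality]\label{prop:onestep}
Let $(s,\tau)$ be $(\lambda,\gamma)$ or $(0,\lambda)$. Then \eqref{eq:onestep}
holds for every square-integrable $S$ independent of $\zeta$.
\end{proposition}

\begin{proof}
We first show that, for all $z$ and $w$,
\begin{align}
 \|T(z)-w\|^2&\le q\|z-w\|^2+2\gamma\big(f(w)-f(T(z))\big),\label{eq:T}\\
 \|P_\tau(z)-w\|^2&\le\|z-w\|^2+2\tau\big(h_s(w)-h_s(z)\big)+\tau^2G^2.
 \label{eq:P}
\end{align}
Expanding the square and using strong convexity,
\[
 \|T(z)-w\|^2\le q\|z-w\|^2+2\gamma\big(f(w)-f(z)\big)
 +\gamma^2\|\nabla f(z)\|^2,
\]
and \eqref{eq:descent} yields \eqref{eq:T}. The same expansion for $h_\lambda$,
with $\|\nabla h_\lambda\|\le G$, yields \eqref{eq:P} for $(\lambda,\gamma)$.

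For $(0,\lambda)$, let $p_i=\prox^\lambda_{g_2}(z^{[i]})$. The function
$2\lambda g_2+\|\cdot-z^{[i]}\|^2$ is $2$-strongly convex, and it attains its
minimum $2\lambda g_2^\lambda(z^{[i]})$ at $p_i$. By \eqref{eq:moreau}, this
minimum is at least $2\lambda g_2(z^{[i]})-\lambda^2G^2$. Therefore
\[
 \|p_i-w^{[i]}\|^2\le\|z^{[i]}-w^{[i]}\|^2
 +2\lambda\big(g_2(w^{[i]})-g_2(z^{[i]})\big)+\lambda^2G^2 .
\]
Jensen's inequality in the $\theta$-block gives
$\|P_\lambda(z)-w\|^2\le\frac1N\sum_i\|p_i-w^{[i]}\|^2$, so averaging over $i$
proves \eqref{eq:P}.

Now put $S'=T(S)+\zeta$ and $\Delta=\E h_s(S')-\pi_s(h_s)$. Apply in turn
\eqref{eq:T} under an optimal coupling, Lemma~\ref{lem:noise}, and \eqref{eq:P}
under an optimal coupling:
\begin{align*}
 W_2^2(T(S),\pi_s)&\le qW_2^2(S,\pi_s)+2\gamma\big(\pi_s(f)-\E f(T(S))\big),\\
 W_2^2(S',\pi_s)&\le W_2^2(T(S),\pi_s)
   +2\gamma\big(\E f(S')-\pi_s(f)\big)+2\gamma\Delta,\\
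 W_2^2(P_\tau(S'),\pi_s)&\le W_2^2(S',\pi_s)-2\tau\Delta+\tau^2G^2 .
\end{align*}
Since $f$ is $L$-smooth and $\zeta$ is centred and independent of $S$, we have
$\E f(S')\le\E f(T(S))+\gamma Lm$. The first two lines thus give
\[
 W_2^2(S',\pi_s)-2\gamma\Delta\le qW_2^2(S,\pi_s)+2\gamma^2Lm .
\]
As $\tau\ge\gamma$, the right side of the third line is at most
$\frac\tau\gamma\big(W_2^2(S',\pi_s)-2\gamma\Delta\big)+\tau^2G^2$. This proves
\eqref{eq:onestep}.
\end{proof}

\subsection{MYIPLA}\label{app:myipla}

\begin{proof}[Proof of Theorem~\ref{th:myipla}]
Write $P=P_\gamma$. This map is $1$-Lipschitz and moves each point by at most
$\gamma G$, while $T$ is $q$-Lipschitz. Draw $S_0\sim\pi_\lambda$ independently
of everything else. Using the same noise as MYIPLA, set
\[
 S_{n+1}=P\big(T(S_n)+\zeta_{n+1}\big).
\]
Iterating \eqref{eq:onestep} with $(s,\tau)=(\lambda,\gamma)$ gives
\begin{equation}\label{eq:aux}
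 W_2^2(S_n,\pi_\lambda)\le\gamma(2Lm+G^2)/\mu .
\end{equation}
On the other hand, \eqref{eq:myipla} can be written as
\[
 Z_{n+1}=T(P(Z_n))+\zeta_{n+1}
 +\gamma\big(\nabla f(P(Z_n))-\nabla f(Z_n)\big),
\]
and the last term has norm at most $\gamma^2LG$. Hence
\[
 \|P(Z_{n+1})-S_{n+1}\|\le q\,\|P(Z_n)-S_n\|+\gamma^2LG .
\]
Sum the geometric series, and remove $P$ at times $0$ and $n$ at a cost of
$\gamma G$ each. Since $\mu\le L$,
\begin{equation}\label{eq:track}
 \|Z_n-S_n\|\le q^n\|Z_0-S_0\|+3\gamma LG/\mu .
\end{equation}
The point $z_\star$ minimises $F_\lambda$, so Lemma~\ref{lem:moment} gives
$\|S_0-z_\star\|_{L^2}\le\sqrt{m/\mu}$. Combining \eqref{eq:conc} for $S_n$ with
\eqref{eq:aux} and \eqref{eq:track},
\[
 \|\theta_n-\tl\|_{L^2}\le\sqrt{\frac{d_\theta}{N\mu}}
 +q^n\Big(\|Z_0-z_\star\|_{L^2}+\sqrt{\frac m\mu}\Big)
 +\sqrt{\frac{2\gamma Lm}\mu}+G\sqrt{\frac\gamma\mu}+\frac{3\gamma LG}\mu .
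\]
Because $\mu\le L$ and $\gamma L\le1$, the last two terms sum to at most
$4G\sqrt{\gamma L}/\mu$. With $q^n\le e^{-\mu n\gamma}$, the right side is at
most $\mathcal E_n$. The triangle inequality and Proposition~\ref{prop:bias}
then give \eqref{eq:general} and \eqref{eq:main}.
\end{proof}

\subsection{PIPGLA}\label{app:pipgla}

\begin{proof}[Proof of Theorem~\ref{th:pipgla}]
By C1 and the subgradient inequality, $g_2(v)-g_2(u)\le\sqrt C\,\|v-u\|$ for all
$u,v$. So A3 holds with $G^2=C$. By \eqref{eq:pipgla}, we may iterate
\eqref{eq:onestep} with $(s,\tau)=(0,\lambda)$ to get
\[
 W_2^2(Z_n,\pi_0)\le\kappa^nW_2^2(Z_0,\pi_0)
 +\frac{\lambda(2\gamma Lm+\lambda C)}{1-\kappa}.
\]
Take square roots and apply \eqref{eq:conc} with $s=0$.
\end{proof}

\section{Size of the Remainder}\label{app:remainder}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
(a) Neither $g_2$ nor $g_2^\lambda$ depends on $\theta$, so the $\theta$-block
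in the definition of $r_\lambda$ vanishes.

For the other parts, put $v=(\ts,x)$ and $p=\prox_{g_2}^\lambda(v)$, so that
$\|p-v\|\le\lambda G$.

(b) Suppose that $\nabla^2g_2$ is bounded by $M_1$ and is $M_2$-Lipschitz. We
have $\nabla g_2^\lambda(v)=\nabla g_2(p)$ and $p-v=-\lambda\nabla g_2(p)$.
Taylor's formula gives
\[
 \|\nabla g_2(p)-\nabla g_2(v)+\lambda\nabla^2g_2(v)\nabla g_2(p)\|
 \le\lambda^2M_2G^2/2 .
\]
Replacing the last $\nabla g_2(p)$ by $\nabla g_2(v)$ costs at most
$\lambda^2M_1^2G$. Hence $\mu r_\lambda\le\lambda^2(M_2G^2/2+M_1^2G)$.

(c) Write $g_2=\max_j\ell_j$ with distinct affine functions $\ell_j$. By A5, for
almost every $x$ a single $\ell_i$ attains the maximum at $v$, and then
$\nabla^2g_2(v)=0$. The vector $\nabla g_2^\lambda(v)$ lies in $\partial g_2(p)$,
the convex hull of the gradients of those $\ell_j$ that attain the maximum at
$p$. If it differs from $\nabla g_2(v)$, then some $\ell_j$ with $j\ne i$
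attains the maximum at $p$, and so
\[
 0<(\ell_i-\ell_j)(\ts,x)\le\lambda G\,\|\nabla\ell_i-\nabla\ell_j\| .
\]
For each pair $(i,j)$, the set of such $x$ is either a slab of width
$\mathcal O(\lambda)$ or, if $\ell_i-\ell_j$ does not depend on $x$, empty for
small $\lambda$. For $\lambda\le1$ the densities $\rho_\lambda$ are bounded by a
fixed multiple of a Gaussian density, so these sets have total probability
$\mathcal O(\lambda)$. (\citet{xz1} use similar slab estimates.) Since
$\|\nabla g_2^\lambda-\nabla g_2\|\le2G$, we conclude that
$r_\lambda=\mathcal O(\lambda)$.
\end{proof}

\end{document}
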